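# Sorting with Teams under Single-Aggregator Technologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sorting of heterogeneous workers into teams at heterogeneous firms when production is submodular. Boerma, Tsyvinski and Zimin show that mixed and countermonotonic sorting is optimal when the output loss is the product of types. We extend their theorem to all single-aggregator technologies, under which each member's marginal product depends on the others through one number common to the team. Mixed teams equalize this number, and their losses may differ. Under a monotone density condition that reduces to theirs for the product, such an assignment exists, every optimal assignment has this form, and wages are explicit. Conversely, a smooth technology with strictly negative cross-derivatives permits full-dimensional mixing near every team only if it has a single aggregator on compact sets of interior types. Countermonotonicity is more robust. With symmetric workers and marginal losses that differ from the product case by positive Lipschitz factors, it holds in the tails of every optimal assignment, under tail conditions met by all Beta distributions.

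**JEL-Codes:** C78, D31, J31.

## 1 Introduction

Who works with whom when coworkers tend to fail on the same problems, or when a firm faces diminishing returns to the total skill of its team? Which features of team sorting come from substitutability, and which come from a particular functional form? We address these questions in an assignment model with several workers per firm.

Boerma, Tsyvinski and Zimin (2023), henceforth BTZ, solve this model when the output loss is $x_1\cdots x_m z$. Here $x_i$ is the probability that worker $i$ fails and $z$ is the value of the project. Their main theorem says that any mixed and countermonotonic assignment is optimal. Intermediate types form teams with equal losses, and every other team joins one low type with high types in all remaining positions.

Their proof requires the loss to be a convex function of one additive index, and both of their extensions reduce to this case by a change of variables. The requirement is restrictive. Among smooth technologies $zQ(S)$, where $S$ is total team skill and $Q$ is increasing and strictly concave, it allows only exponential $Q$. It thus excludes CES production and standard models of correlated failure.

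This paper has three results. First, we extend the theorem to every *single-aggregator* technology. The class contains the product, CES teams with decreasing returns, and failures correlated through a common shock. Any mixed and countermonotonic assignment is optimal, and once one exists there are no optimal assignments of another form. Existence follows from a monotone density condition, which for the product is the condition of BTZ. The cutoffs solve a concave program with one variable per team position, and they give wages and firm values by an explicit formula.

Second, we show that this is the class in which mixing occurs. A smooth technology with strictly negative cross-derivatives permits full-dimensional mixing near every team if and only if it has a single aggregator on compact sets of interior types. An arbitrarily small perturbation of the product technology can rule out such mixing for all distributions.

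Third, countermonotonic sorting of extreme types needs neither an aggregator nor monotone densities. It holds when workers are symmetric, marginal losses equal those of the product up to positive Lipschitz factors, and the distributions satisfy two tail conditions. This covers the Beta distributions estimated by BTZ, which violate their density condition.

**Related Literature.** The closest results concern convex functions of a sum. Wang and Wang (2011) solve that problem for identical monotone densities, and Bernard, Jiang and Wang (2014) develop the associated convex order bound. Jakobsons, Han and Wang (2016) treat heterogeneous monotone densities using the mixability theorem of Wang and Wang (2016), which we also use. Gladkov and Zimin (2020) give primal and dual solutions for convex functions of $\log x_1x_2z$ with uniform marginals. Our technologies have a different additive index at each level of the aggregator, so no single sum is available to compare in convex order. Bignozzi and Puccetti (2015) extend the notion of mixability to aggregation functions other than the sum.

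At a fixed level of the aggregator, our program is a version of the bound of Jakobsons, Han and Wang and of the convolution bound of Blanchet, Lam, Liu and Wang (2020). Truncated dual functions go back to Embrechts and Puccetti (2006). The new step is to show that one assignment attains these bounds at all levels together. For this we combine log-concavity with a lattice argument in the manner of Topkis (1978).

In economics, Ahlin (2017) and Chade and Eeckhout (2018) partially characterize submodular team formation. Our Example 2 is close to the model with heterogeneous firms in the latter paper. Single aggregators are familiar from demand theory (Pollak 1972; Fally 2022). In Carlier and Ekeland (2010), the cost of a team is a minimum of additive functions. Our loss is a maximum of such functions, which reverses the sorting motive.

Finally, Pass (2012) bounds the dimension of optimal supports using second derivatives. With three or more workers, his bound implies our necessary condition for mixing. With two workers it always allows a surface, and the obstruction we find is of third order.

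## 2 Model

### 2.1 Environment

**Agents.** A team has $m\ge2$ workers and one firm. Put $n=m+1$ and write a team as $x=(x_1,\dots,x_n)\in(0,1]^n$, with $x_n=z$. As in BTZ, a low $x_i$ denotes a skilled worker and a low $z$ a project of little value. Position $i$ is filled from a unit mass of agents. Their distribution function $F_i$ is a continuous increasing bijection of $[0,1]$ with inverse $I_i$.

**Technology.** A team produces $y(x)$, and its loss is $\ell(x)=z-y(x)$. The loss is continuous and satisfies $|\ell(x)|\le\sum_i\bar\ell_i(x_i)$ for some finite $F_i$-integrable functions $\bar\ell_i$. Subscripts on $\ell$ denote partial derivatives.

**Definition 1.** The technology has a *single aggregator* if there are an open interval $J$ and continuous functions $\Phi_i:(0,1]\times J\to\mathbb R$ such that

$$\ell(x)=\max_{\lambda\in J}\ \sum_{i=1}^n\Phi_i(x_i,\lambda),\tag{1}$$

and the following hold.

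1. The derivative $\sigma_i=\partial\Phi_i/\partial\lambda$ exists, is continuous, and is strictly increasing in $x_i$.
2. For each team $x$ there is $\Lambda(x)\in J$ such that $\Sigma(x,\lambda):=\sum_i\sigma_i(x_i,\lambda)$ has the sign of $\Lambda(x)-\lambda$.

The aggregator $\Lambda(x)$ is the maximizer in (1). It is continuous and strictly increasing in each type. For any $\lambda_0\in J$,

$$\ell(x)=\sum_i\Phi_i(x_i,\lambda_0)+\int_{\lambda<\lambda_0}\Sigma(x,\lambda)^-\,d\lambda+\int_{\lambda>\lambda_0}\Sigma(x,\lambda)^+\,d\lambda,\tag{2}$$

where integrals run over $J$ and $a^\pm=\max(\pm a,0)$. Each integrand is supermodular in $x$, so output is submodular. In the smooth case, the envelope theorem shows that $\ell_i$ depends only on $x_i$ and $\Lambda(x)$.

*Example 1: one additive index.* Let $\ell=h(\sum\psi_i(x_i))$, with $h$ differentiable and strictly convex on $\mathbb R$ and each $\psi_i$ continuous and strictly increasing. Take $J=h'(\mathbb R)$ and $\Phi_i=\lambda\psi_i-h^*(\lambda)/n$, where $h^*$ is the convex conjugate. For the product technology, $\sigma_i=\log x_i-\frac1n\log\lambda$ and $\Lambda=\ell$.

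*Example 2: efficiency units.* Let $y=g(S,z)$, where $S=\sum_{i\le m}\phi_i(x_i)$ and each $\phi_i$ is continuous and strictly decreasing. Let $g$ and $g_S$ be continuous for $S>S_0$, where $S_0<\sum\phi_i(1)$. Suppose $g_S$ is strictly increasing in $z$ and falls strictly from $\infty$ to $0$ as $S$ runs over $(S_0,\infty)$. Take

$$\Phi_i=-\lambda\phi_i(x_i)\quad(i\le m),\qquad \Phi_n=z-\max_S\{g(S,z)-\lambda S\}.$$

Then $\Lambda=g_S$ is the marginal product of skill, $\sigma_i=-\phi_i$, and $\sigma_n$ is the firm's demand for skill at price $\lambda$.

The choice $g=zS^\gamma$ with $0<\gamma<1$ gives CES teams with decreasing returns. The choice $g=z(1-(1+S)^{-k})$ with $\phi_i=x_i^{-1/k}-1$ and $k>0$ gives the model of BTZ with failures linked by a common gamma shock.

Example 2 does not reduce to Example 1. For a smooth index technology, with any additive terms, $\ell_{12}/\ell_{1n}$ is independent of $x_1$. For $y=zQ(S)$ this ratio is $z\phi_2'(x_2)Q''(S)/Q'(S)$, which is independent of $x_1$ only if $Q''/Q'$ is constant.

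**Assignment.** An assignment is a probability measure $\pi$ on teams with marginals $F_1,\dots,F_n$. The set of assignments is $\Pi$.

### 2.2 Assignment Problem

**Primal Problem.** The planner solves

$$\min_{\pi\in\Pi}\int\ell\,d\pi.\tag{3}$$

**Dual Problem.** The dual maximizes $\sum_i\int u_i\,dF_i$ over integrable functions with $\sum_iu_i(x_i)\le\ell(x)$ on $(0,1)^n$. A solution gives wages $w_i=-u_i$ and firm values $v(z)=z-u_n(z)$.

## 3 Intuition for the Main Result

By (1), the loss is at least $\sum_i\Phi_i(x_i,\lambda)$, with equality when $\Lambda(x)=\lambda$. The integral of this bound is the same for all assignments. The planner would therefore like all teams to have the same aggregator. In Example 2, this means equal marginal products of skill across firms.

Extreme types can make this impossible, because a very skilled worker depresses the aggregator even with the weakest coworkers. The natural response is to place such types in separate teams and give them the highest types in all other positions. Suppose the lowest share $p_i$ of each distribution is treated in this way, where

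$$p\in\mathcal P=\Big\{p\in\mathbb R^n_+:\sum_ip_i\le1\Big\}.$$

A mass $s(p)=1-\sum_ip_i$ of teams remains, drawn from percentiles $[p_i,p_i+s(p)]$. Their total index at level $\lambda$ is

$$V_\lambda(p)=\sum_{i=1}^n\int_{p_i}^{p_i+s(p)}\sigma_i(I_i(r),\lambda)\,dr.\tag{4}$$

Removing a team raises $V_\lambda$ exactly when its aggregator is below $\lambda$. This suggests maximizing $V_\lambda$ at each level.

The difficulty is that these choices must describe one assignment, so the maximizers must increase with $\lambda$. Two properties ensure this. The function $V_\lambda$ is supermodular. Under our density condition it is also the product of $s(p)$ and a concave function, and hence log-concave where it is positive.

## 4 Main Results

### 4.1 Mixed and Countermonotonic Assignment

Fix a single-aggregator technology. A *system of cutoffs* consists of a level $\lambda^*\in J$ and continuous nondecreasing functions $\underline p_i(\lambda)\ge0$, defined for $\lambda\le\lambda^*$ in $J$. Their sum $t(\lambda)$ tends to zero as $\lambda\downarrow\inf J$ and is below one for $\lambda<\lambda^*$. Put

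$$\bar p_i=\underline p_i+1-t,\qquad \underline x_i=I_i(\underline p_i),\qquad \bar x_i=I_i(\bar p_i).$$

The boxes $B(\lambda)=\prod_i[\underline x_i(\lambda),\bar x_i(\lambda)]$ shrink as $\lambda$ rises. Let $b_i(\lambda)$ be the corner with type $\underline x_i(\lambda)$ in position $i$ and type $\bar x_j(\lambda)$ in each position $j\ne i$.

**Definition 2.** An assignment is *mixed and countermonotonic* if there is a system of cutoffs with the following two properties.

1. Whenever $\lambda<\lambda^*$ and $\underline p_i(\lambda)>0$,
$$\Lambda(b_i(\lambda))=\lambda.\tag{5}$$
2. The assignment is concentrated on $\Gamma=M\cup C_1\cup\dots\cup C_n$, where
$$M=\{x\in B(\lambda^*):\Lambda(x)=\lambda^*\},\qquad C_i=\{b_i(\lambda):\lambda<\lambda^*,\ \underline p_i(\lambda)>0\}.$$

We call $M$ the mixed set and the $C_i$ the countermonotonic sets. Some of these sets may carry no mass. For the product technology, the assignments of BTZ satisfy Definition 2 once teams are indexed by their loss instead of their rank.

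### 4.2 Planning Problem

The following condition is needed only for existence.

**Assumption 1.** For every $i$ and $\lambda\in J$, the function $r\mapsto\sigma_i(I_i(r),\lambda)$ is concave on $(0,1]$.

Equivalently, each $\sigma_i(x_i,\lambda)$ has a nondecreasing density on its support. Write $f_i$ for the density of $F_i$. For the product, the condition says that $xf_i(x)$ is nondecreasing, which is Assumption 1 of BTZ. For the common shock in Example 2, it says that $x^{1+1/k}f_i(x)$ for workers and $z^{k/(k+1)}f_n(z)$ for firms are nondecreasing. Uniform distributions qualify for every $k$.

**Theorem 1.** *Suppose the technology has a single aggregator.*

*(a) Any mixed and countermonotonic assignment solves (3). If one exists, with set $\Gamma$, then an assignment solves (3) if and only if it is concentrated on $\Gamma$.*

*(b) Under Assumption 1, a mixed and countermonotonic assignment exists. One can take $\lambda^*$ to be the smallest $\lambda$ with $\max_{\mathcal P}V_\lambda=0$, and $\underline p(\lambda)$ to be the unique maximizer of $V_\lambda$ for $\lambda<\lambda^*$.*

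Part (a) follows from the dual solution below and is proved in Appendix A.1. Part (b) makes the argument of Section 3 precise and is proved in Appendix A.2. Its last step shows that the first-order conditions at $\lambda^*$ are the inequalities needed to mix the remaining agents.

### 4.3 Dual Problem

For a type $x_i$, let $x_i^\lambda$ be the nearest point of $[\underline x_i(\lambda),\bar x_i(\lambda)]$.

**Proposition 1** (Wages and Firm Values). *Given a mixed and countermonotonic assignment, define for $x_i\in(0,1)$*

$$u_i(x_i)=\Phi_i(x_i,\lambda^*)+\int_{\lambda<\lambda^*}\big[\sigma_i(x_i^\lambda,\lambda)-\sigma_i(x_i,\lambda)\big]\,d\lambda.\tag{6}$$

*These functions solve the dual problem. For $x\in(0,1)^n$, the dual constraint binds if and only if $x\in\Gamma$.*

The integral vanishes for types in the mixed range. In Example 2, these workers earn $\lambda^*$ per efficiency unit, and their employers earn the profit of a firm that buys skill freely at that price.

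### 4.4 General Production Functions

We now drop the single aggregator and consider the two regions separately.

**Mixing.** Say that $\ell$ *permits mixing* in an open set $O\subset(0,1)^n$ if there is a probability measure $\pi$ with two properties. It has finite total loss and is optimal for its own marginals, which may be arbitrary. In addition, the worker vectors $(x_1,\dots,x_m)$ of the teams in $O\cap\operatorname{supp}\pi$ have positive $m$-dimensional Lebesgue measure.

The following *mixing identities* test for this property. For $m\ge3$, they require that for each $j\le m$,

$$r_j:=\ell_{ij}/\ell_{in}\ \text{ is the same for all workers } i\ne j.\tag{7}$$

For $m=2$, put $r_1=\ell_{12}/\ell_{23}$ and $r_2=\ell_{12}/\ell_{13}$. The requirement is

$$\partial_1r_2-r_1\,\partial_3r_2=\partial_2r_1-r_2\,\partial_3r_1.\tag{8}$$

**Theorem 2.** *Let $\ell$ be $C^\infty$ on $(0,1)^n$ with $\ell_{ij}>0$ for all $i\ne j$. The following are equivalent.*

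*(a) The loss permits mixing in every nonempty open set.*

*(b) The mixing identities hold everywhere.*

*(c) For every $\epsilon\in(0,\frac12)$, Definition 1 holds with types restricted to $[\epsilon,1-\epsilon]$.*

The proof is in Appendix A.4. Other technologies may still mix on special surfaces. By Lemma 2 in Appendix A.3, they can do so only where the identities hold, and this may leave no room at all.

**Corollary.** *Let $m=2$ and $\ell=zx_1x_2\,[1+\theta(1-x_1)(1-x_2)]$ with $0<|\theta|<1$. Then $\ell$ permits mixing in no open set.*

*Proof.* Write $\ell=zH(x_1,x_2)$. All cross-derivatives are positive, and (8) reduces to $\partial_{12}\log H_1=\partial_{12}\log H_2$. This reads

$$\frac{2\theta}{[1+\theta(1-2x_1)(1-x_2)]^2}=\frac{2\theta}{[1+\theta(1-x_1)(1-2x_2)]^2},$$

which holds only if $x_1=x_2$. These worker vectors form a null set, so Lemma 2 gives the claim. ∎

**Countermonotonicity.** The sorting of extreme types survives such perturbations.

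**Theorem 3.** *Suppose that:*

*(i) $F_1=\dots=F_m$, and $\ell$ is symmetric in the workers;*

*(ii) $\ell$ is $C^1$ on $[0,1]^n$, and $\ell_j(x)=e^{\eta_j(x)}\prod_{k\ne j}x_k$ with each $\eta_j$ Lipschitz;*

*(iii) each $F_i$ has a density $f_i$ such that $xf_i(x)/F_i(x)$ is bounded near $0$ and $f_i(x)/(1-F_i(x))\to\infty$ as $x\to1$.*

*Then for every optimal assignment there is $\varepsilon>0$ with the following property. For each $i$, on the part of the support where $x_i<\varepsilon$, every other type is a continuous strictly decreasing function of $x_i$ that equals $1$ at $x_i=0$.*

Every Beta distribution satisfies (iii). The product technology and the technologies of the Corollary satisfy (ii). The proof, in Appendix A.5, shows that any bound on departures from countermonotonicity can be halved by combining pairwise exchanges with market clearing.

## 5 Quantitative Illustration

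Take two workers, uniform distributions, and the common shock of Example 2 with $k=1$. Then

$$\ell=\frac{z}{1/x_1+1/x_2-1},\qquad \Sigma(x,\lambda)=\sqrt{z/\lambda}+1-\frac1{x_1}-\frac1{x_2}.$$

Theorem 1 applies. By uniqueness the cutoffs have the form $\underline p=(a,a,c)$, and the first-order conditions are

$$\frac1a+\frac1{1-a-c}-1=\sqrt{\frac{1-2a}{\lambda}},\qquad \frac2{1-a-c}-1=\sqrt{\frac c\lambda}.$$

Solving these numerically together with $V_\lambda=0$ gives $\lambda^*\approx0.021$, $a\approx0.20$ and $c\approx0.06$.

About 54 percent of teams are mixed, compared with about 72 percent under independent failures (Gladkov and Zimin 2020). The loss of a mixed team is $\sqrt{\lambda^*z}$, which varies by a factor of about three across these teams. Their workers earn $\lambda^*(1/x_i-1)$ and their firms earn $(\sqrt z-\sqrt{\lambda^*})^2$.

## 6 Conclusion

Under Assumption 1, mixed and countermonotonic sorting describes all optimal assignments for every single-aggregator technology. Full-dimensional mixing is tied to the aggregator, while countermonotonic tails persist under the conditions of Theorem 3. We leave open the general sorting of intermediate types when there is no aggregator or when Assumption 1 fails.

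## Appendix A: Proofs

We write $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones.

### A.1 Proposition 1 and Optimality

**The functions (6) are finite.** For $x_i\in(0,1)$, the integrand vanishes for $\lambda$ near $\inf J$ and is continuous for $\lambda<\lambda^*$. We always have $\sigma_i(x_i^\lambda,\lambda)\le\sigma_i(1,\lambda)$. If $x_i^\lambda\ge x_i$, the integrand is nonnegative. If $x_i^\lambda<x_i$, then $\bar p_i(\lambda)<1$, so $\underline p_k(\lambda)>0$ for some $k\ne i$. Condition (5) at $b_k(\lambda)$ then gives $\sigma_i(x_i^\lambda,\lambda)\ge-\sum_{j\ne i}\sigma_j(1,\lambda)$. Hence the integrand is bounded.

**The constraint holds.** Let $x\in(0,1)^n$ and $x^\lambda=(x_1^\lambda,\dots,x_n^\lambda)$. Subtracting (6) from (2) with $\lambda_0=\lambda^*$ gives

$$\ell(x)-\sum_iu_i(x_i)=\int_{\lambda<\lambda^*}\big[\Sigma(x,\lambda)^+-\Sigma(x^\lambda,\lambda)\big]d\lambda+\int_{\lambda>\lambda^*}\Sigma(x,\lambda)^+d\lambda.\tag{A.1}$$

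For each $\lambda<\lambda^*$ there are two cases.

1. If $x_i<\underline x_i(\lambda)$ for some $i$, then $x^\lambda\le b_i(\lambda)$. By (5), $\Sigma(x^\lambda,\lambda)\le0$, with equality only if $x^\lambda=b_i(\lambda)$.
2. Otherwise $x^\lambda\le x$. Then $\Sigma(x^\lambda,\lambda)\le\Sigma(x,\lambda)$, with equality only if $x^\lambda=x$.

In both cases the first integrand is nonnegative, so $\sum_iu_i\le\ell$.

**The constraint binds exactly on $\Gamma$.** Put $\mu=\Lambda(x)$. Suppose $x\in\Gamma$. Then $\mu\le\lambda^*$, so the second integral in (A.1) vanishes. Also $x\in B(\mu)$, so the first integrand vanishes for $\lambda<\mu$. If $\mu<\lambda<\lambda^*$, then $x=b_i(\mu)$ for some $i$ with $\underline p_i(\mu)>0$. Thus $x^\lambda=b_i(\lambda)$, and both terms of the first integrand are zero.

Conversely, suppose (A.1) vanishes. Then $\mu\le\lambda^*$, and by continuity the first integrand vanishes for every $\lambda<\lambda^*$. For $\lambda<\mu$ we have $\Sigma(x^\lambda,\lambda)=\Sigma(x,\lambda)>0$, which forces case 2 and $x^\lambda=x$. Hence $x\in B(\mu)$. If $\mu=\lambda^*$, this gives $x\in M$.

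If $\mu<\lambda^*$, take $\lambda\in(\mu,\lambda^*)$. Then $\Sigma(x^\lambda,\lambda)=0>\Sigma(x,\lambda)$, which forces case 1 and $x^\lambda=b_i(\lambda)$ for some $i$. Let $\lambda\downarrow\mu$ along a sequence with the same $i$. We obtain $x=x^\mu=b_i(\mu)$. Since $x_i>0$, this team lies in $C_i$.

**Optimality.** Fixing all other types in the dual constraint shows that $u_i\le\bar\ell_i+\text{constant}$. For the given mixed and countermonotonic assignment $\pi^*$, we have $\sum_iu_i=\ell$ almost surely. Since $\ell$ is integrable, so is each $u_i$. Therefore, for every $\pi\in\Pi$,

$$\int\ell\,d\pi\ \ge\ \sum_i\int u_i\,dF_i=\int\ell\,d\pi^*,$$

with equality if and only if $\pi(\Gamma)=1$. No feasible dual value exceeds $\int\ell\,d\pi^*$. This proves Proposition 1 and Theorem 1(a). ∎

### A.2 Existence of the Mixed and Countermonotonic Assignment

We use the following result.

**Joint Mixability** (Wang and Wang 2016, Theorem 3.2). *Consider $n$ distributions on bounded intervals $[\alpha_i,\beta_i]$, with means $\mu_i$ and with densities that are all nondecreasing or all nonincreasing. They have a coupling with constant sum if*

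$$\max_i(\beta_i-\alpha_i)\le\min\Big\{\sum_i(\mu_i-\alpha_i),\ \sum_i(\beta_i-\mu_i)\Big\}.$$

Relabel types by their percentiles. Each $F_i$ is then uniform and each $\sigma_i(\cdot,\lambda)$ is concave. Define $\sigma_i(0,\lambda)\in[-\infty,\infty)$ as the limit from the right. For $p\in\mathcal P$, write $b_i[p]=p+s(p)(\mathbf 1-e_i)$.

**Step 1: the value function.** Since $\sigma_i(\cdot,\lambda)\le\sigma_i(1,\lambda)$, Fatou's lemma shows that $V_\lambda(p)\in[-\infty,\infty)$ is jointly upper semicontinuous. Hence $W(\lambda)=\max_{\mathcal P}V_\lambda$ is attained and upper semicontinuous. It is nonnegative because $V_\lambda=0$ where $s=0$.

If $s(p)>0$, monotone convergence gives $V_\lambda(p+\epsilon\mathbf 1)\to V_\lambda(p)$ as $\epsilon\downarrow0$. Thus $W(\lambda)$ is also the supremum of $V_\lambda(p)$ over strictly positive $p\in\mathcal P$. For such $p$, $V_\lambda(p)$ is continuous in $\lambda$. So $W$ is continuous, and limits of maximizers along a convergent sequence of levels are maximizers.

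For $s(p)>0$ we have

$$V_\lambda(p)=s(p)A_\lambda(p),\qquad A_\lambda(p)=\int_0^1\Sigma\big(p+\tau s(p)\mathbf 1,\lambda\big)\,d\tau.\tag{A.2}$$

Taking $p=\frac1{2n}\mathbf 1$ shows that $W(\lambda)>0$ for $\lambda<\Lambda(\frac1{2n}\mathbf 1)$. Also $W(\Lambda(\mathbf 1))=0$. Hence $W$ has a smallest zero $\lambda^*\in J$.

**Step 2: first-order conditions.** Let $p$ maximize $V_\lambda$, with $s(p)>0$. For small feasible $h$, (4) gives

$$V_\lambda(p+he_i)-V_\lambda(p)=-\int_0^h\Sigma(b_i[p+re_i],\lambda)\,dr.$$

Therefore

$$\Sigma(b_i[p],\lambda)\ge0\ \text{ for all } i,\ \text{ with equality if } p_i>0.\tag{A.3}$$

In particular $\sigma_i(p_i,\lambda)$ is finite, even when $p_i=0$.

**Step 3: uniqueness.** Fix $\lambda<\lambda^*$ and a maximizer $p$. Then $s(p)>0$. By Step 2, there is a box $U$, a neighborhood of $p$ in $\mathbb R^n_+$, on which $s>0$ and $V_\lambda$ is positive and $C^1$. There,

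$$\partial_iV_\lambda(p')=-\sigma_i(p_i',\lambda)-\sum_{j\ne i}\sigma_j\Big(1-\sum_{k\ne j}p_k',\ \lambda\Big).$$

This is nondecreasing in $p'_k$ for $k\ne i$, so $V_\lambda$ is supermodular on $U$.

In (A.2), the argument of $\Sigma$ is affine in $p$, so $A_\lambda$ is concave. Hence $\log V_\lambda=\log s+\log A_\lambda$ is concave on the convex set $\{V_\lambda>0\}$. The maximizers thus form a convex set. By strict concavity of the logarithm, $s$ is constant on that set.

If there were another maximizer $p'$, convexity would let us choose it in $U$. By supermodularity, the coordinatewise minimum $p\wedge p'$ would also be a maximizer. But $p\ne p'$ and $s(p)=s(p')$ imply $s(p\wedge p')>s(p)$, a contradiction. So the maximizer $\underline p(\lambda)$ is unique. By Step 1 it is continuous in $\lambda$.

**Step 4: monotonicity.** Keep $\lambda$, $p$ and $U$ as in Step 3. Take $\lambda'\in(\lambda,\lambda^*)$ so close to $\lambda$ that $p'=\underline p(\lambda')\in U$. By (A.3), $\Sigma(b_i[p'],\lambda')\ge0$. The sign condition in Definition 1 gives $\Sigma(b_i[p'],\lambda)\ge0$. When $p_i'=0$, apply that condition with the zero coordinate replaced by $\epsilon$ and let $\epsilon\downarrow0$.

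Thus $\nabla V_\lambda(p')\le0$, and log-concavity yields $V_\lambda(p\vee p')\le V_\lambda(p')$. Supermodularity then gives $V_\lambda(p\wedge p')\ge V_\lambda(p)$. By uniqueness, $p\le p'$. Since $\underline p$ is continuous and this holds just to the right of every $\lambda<\lambda^*$, it is nondecreasing. Let $p^*=\underline p(\lambda^*)$ be its limit at $\lambda^*$.

Condition (5) follows from (A.3). Let $p^0$ be the limit of $\underline p(\lambda)$ as $\lambda\downarrow\inf J$. If $p_i^0>0$, then $b_i[p^0]\in(0,1]^n$, and (5) gives $\inf J=\Lambda(b_i[p^0])\in J$. This is impossible because $J$ is open. So $p^0=0$, and we have a system of cutoffs.

**Step 5: the countermonotonic sets.** Let $\pi_i$ be the image of the Stieltjes measure $d\underline p_i$ under $\lambda\mapsto b_i(\lambda)$. It is concentrated on $C_i$. The $j$-th marginal of $\sum_i\pi_i$ is the image of $d\underline p_j$ under $\underline p_j$, plus the image of $\sum_{i\ne j}d\underline p_i=-d\bar p_j$ under $\bar p_j$. The cutoffs are continuous and monotone, so this is Lebesgue measure on $[0,p_j^*]\cup[p_j^*+s^*,1]$, where $s^*=s(p^*)$. If $s^*=0$, the proof is complete.

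**Step 6: the mixed set.** Suppose $s^*>0$. By Step 1, $p^*$ maximizes $V_{\lambda^*}$ with value zero, so (A.3) applies. Let $P_i$ be uniform on $[p_i^*,p_i^*+s^*]$, and put $Y_i=\sigma_i(P_i,\lambda^*)$. Its quantile function is finite, continuous, concave and strictly increasing. So $Y_i$ has a nondecreasing density on a bounded interval $[\alpha_i,\beta_i]$.

The means satisfy $\sum_i\mu_i=V_{\lambda^*}(p^*)/s^*=0$. Condition (A.3) reads $\alpha_i+\sum_{j\ne i}\beta_j\ge0$. Hence, for each $i$,

$$\beta_i-\alpha_i\le\sum_j(\beta_j-\mu_j)\le\sum_j(\mu_j-\alpha_j),$$

where the second inequality holds because the densities are nondecreasing. Joint mixability gives a coupling with $\sum_iY_i=0$. Under it, $\Lambda(P_1,\dots,P_n)=\lambda^*$ almost surely. Adding $s^*$ times the law of $(P_1,\dots,P_n)$ to $\sum_i\pi_i$ gives an assignment concentrated on $\Gamma$. This proves Theorem 1(b). ∎

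### A.3 Necessity of the Mixing Identities

Suppose $\pi$ is optimal and has finite total loss. Exchanging one member between two teams in its support cannot lower their combined loss (Pass 2012, Lemma 2.2). Otherwise, by continuity, the same exchange between small masses of nearby teams would improve $\pi$. The mean value theorem turns this inequality into the following statement.

**Lemma 1.** *Let $x,x'$ belong to the support of $\pi$ and to a box on which $\ell$ is $C^1$. If $x_j<x_j'$, then $\ell_j(\xi,x_{-j})\ge\ell_j(\xi,x'_{-j})$ for some $\xi\in[x_j,x_j']$.*

**Lemma 2.** *Let $\ell$ be as in Theorem 2, and let $\pi$ have finite total loss and be optimal for its marginals. Consider the teams in $(0,1)^n\cap\operatorname{supp}\pi$ at which the mixing identities fail. Their worker vectors form a Lebesgue null set.*

*Proof.* It suffices to treat the part $G$ of the support in a compact cube inside $(0,1)^n$. Let $L$ bound all $|\ell_{ii}|$ on this cube. By Lemma 1, for $x,x'\in G$,

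$$x_i<x_i'\ \Longrightarrow\ \ell_i(x)-Lx_i\ge\ell_i(x')-Lx_i'.$$

A monotone relation on the line is single-valued outside a countable set. So, apart from countably many exceptional types, teams in $G$ that share worker $i$ have the same $\ell_i$.

Let $E\subset\mathbb R^m$ be the Borel set of worker vectors from $G$ that contain no exceptional type. This discards only a null set. Since $\ell_{1n}>0$, each $\xi\in E$ is matched in $G$ with a unique firm $\zeta(\xi)$. Compactness of $G$ makes $\zeta$ continuous on $E$.

Let $m\ge3$. By Fubini's theorem, almost every point of $E$ is a limit of other points of $E$ along each coordinate line. Along such a sequence in direction $j$, the value of $\ell_i$ is constant for every worker $i\ne j$. The difference quotients of $\zeta$ therefore converge to $-\ell_{ij}/\ell_{in}$ for each such $i$. This proves (7).

Let $m=2$, and put $X_j=\partial_j-r_j\partial_3$. Identity (8) says that $[X_1,X_2]=0$. The flow of $X_1$ preserves $x_2$ and $\ell_2$, and the flow of $X_2$ preserves $x_1$ and $\ell_1$. Since $\ell_1$ and $\ell_2$ are strictly increasing in $z$, nearby teams over $E$ whose worker vectors differ only in position $j$ lie on one flow line of $X_j$.

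Let $\xi$ be a density point of $E$. For small $h$, the set $E$ fills more than three quarters of the square of side $2h$ centered at $\xi$. Translating its four quadrants onto one another shows that $E$ contains the vertices of an axis-parallel square of side $h$ near $\xi$. Start from the team over its lower left vertex and follow $X_1$ and $X_2$ for time $h$ each. Both orders lead to the same team. In general the two endpoints differ by $\pm h^2[X_1,X_2]+O(h^3)$, locally uniformly. Letting $h\to0$ gives (8) at $(\xi,\zeta(\xi))$. ∎

### A.4 Theorem 2

**(a) implies (b).** By Lemma 2, the identities hold on a dense set. By continuity, they hold everywhere.

**(c) implies (a).** Take $x^0\in O$, a cube $[\epsilon,1-\epsilon]^n$ with $x^0$ in its interior, and $\lambda=\Lambda(x^0)$. Near $x^0$, the set $\{\Lambda=\lambda\}$ is the graph of a continuous function of the worker vector. Lift the uniform distribution on a small cube of worker vectors to this graph. The resulting measure attains the bound $\ell\ge\sum_i\Phi_i(x_i,\lambda)$, so it is optimal for its marginals.

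**(b) implies (c).** The first two steps follow the integrability argument of demand theory (Debreu 1972).

*Local integrability.* Put $r_n=1$. Then $\ell_{ij}=\ell_{in}r_j$ for $i\le m$ and $j\ne i$. By symmetry of second derivatives, $c=\ell_{in}/r_i$ is the same for all workers. Hence $\ell_{ij}=c\,r_ir_j$ for all $i\ne j$, with $c>0$.

The fields $X_j=\partial_j-r_j\partial_n$, for $j\le m$, span the kernel of $\omega=\sum_jr_j\,dx_j$. They commute. For $m=2$ this is (8). For $m\ge3$, the bracket $[X_j,X_k]$ is a multiple of $\partial_n$ and annihilates $\ell_i$ for a third worker $i$, so it vanishes because $\ell_{in}>0$. By the Frobenius theorem, $\omega$ is locally a positive multiple of the differential of a smooth function.

*The aggregator.* Consider the flow

$$\dot x=\frac{\sum_jr_jx_j}{\sum_jr_j}\,\mathbf 1-x.\tag{A.4}$$

It is tangent to $\ker\omega$. Along it, the largest coordinate does not increase, the smallest does not decrease, and differences between coordinates decay exponentially. So the path from $x$ stays in $[\min_ix_i,\max_ix_i]^n$ and converges to a diagonal point. Call that point $\Lambda(x)\mathbf 1$.

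On a small cube around a diagonal point, $\Lambda$ coincides with the local Frobenius function, normalized to equal $a$ at $a\mathbf 1$. Any other point has a neighborhood that the flow carries into such a cube in finite time. The flow is a local diffeomorphism that preserves $\Lambda$ and, by integrability, $\ker\omega$. Hence $\Lambda$ is smooth and $d\Lambda$ is a nowhere vanishing multiple of $\omega$. The multiple is positive on the diagonal, and thus everywhere. Writing $\Lambda_i=\partial_i\Lambda$, we obtain

$$\Lambda_i>0,\qquad \ell_{ij}=\kappa\Lambda_i\Lambda_j\quad(i\ne j)$$

for a smooth function $\kappa>0$.

*The functions $\sigma_i$.* Put $\rho_i=\kappa\Lambda_i$. On a slice with $x_i$ fixed, $d\ell_i=\rho_i\,d\Lambda$, so $d\rho_i\wedge d\Lambda=0$. Thus $\rho_i$ is constant along paths in the slice that keep $\Lambda$ constant. Apply (A.4) to the other $n-1$ coordinates only. This gives such a path from any point to a point where those coordinates are equal. The endpoint is determined by $x_i$ and $\Lambda(x)$, because $\Lambda$ is strictly increasing. Therefore $\rho_i(x)=\hat\rho_i(x_i,\Lambda(x))$ for some function $\hat\rho_i$.

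Let $K=[\epsilon,1-\epsilon]^n$. By compactness, $\hat\rho_i$ is continuous on $\{(x_i,\Lambda(x)):x\in K\}$. Extend it from this compact set to a positive continuous function on $(0,1)^2$. With $J=(0,1)$, define

$$\sigma_i(x_i,\lambda)=\int_\lambda^{x_i}\hat\rho_i(\xi,\lambda)\,d\xi.$$

This function is continuous and strictly increasing in $x_i$.

Let $x\in K$ and $\mu=\Lambda(x)$. The path (A.4) from $x$ stays in $K$, and along it $d\Sigma(\cdot,\mu)=\sum_i\rho_i\,dx_i=\kappa\,d\Lambda=0$. Since $\Sigma(\mu\mathbf 1,\mu)=0$, we get $\Sigma(x,\mu)=0$.

If $\epsilon\le\lambda<\mu$, the segment from $x$ to $\epsilon\mathbf 1$ contains a point $x'\le x$, different from $x$, with $\Lambda(x')=\lambda$. Hence $\Sigma(x,\lambda)>\Sigma(x',\lambda)=0$. If $\lambda<\epsilon$, every $\sigma_i(x_i,\lambda)$ is positive. The case $\lambda>\mu$ is symmetric. This proves the sign condition.

*The representation.* On $K$, let

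$$\tilde\ell(x)=\max_{\lambda\in J}\int_{1/2}^{\lambda}\Sigma(x,\lambda')\,d\lambda'=\int_{1/2}^{\Lambda(x)}\Sigma(x,\lambda')\,d\lambda'.$$

Then $\partial_i\tilde\ell=\int_{1/2}^{\Lambda(x)}\hat\rho_i(x_i,\lambda')\,d\lambda'$. For $j\ne i$, this gives $\partial_j\partial_i\tilde\ell=\rho_i\Lambda_j=\ell_{ij}$. So $\ell-\tilde\ell=\sum_ia_i(x_i)$ for continuous functions $a_i$. The functions $\Phi_i=a_i(x_i)+\int_{1/2}^\lambda\sigma_i(x_i,\lambda')\,d\lambda'$ satisfy Definition 1. ∎

### A.5 Theorem 3

Average the given assignment over permutations of the workers. The result $\pi$ is optimal, and its support $G\subset[0,1]^n$ contains the original support. Both supports project onto $[0,1]$ in each coordinate, so it suffices to prove the claim for $G$. Distances are measured in the maximum norm.

**Step 1: localization.** Let $L_0$ be a common Lipschitz constant of the $\eta_j$, and put

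$$N_j(x)=\log\ell_j(x)-L_0x_j\in[-\infty,\infty).$$

By Lemma 1 and (ii), for $x,x'\in G$,

$$x_j<x_j'\ \Longrightarrow\ N_j(x)\ge N_j(x').\tag{A.5}$$

Suppose $x\in G$ has $x_i=0$ and $x_j<1$ for some $j\ne i$. Then $N_j(x)=-\infty$. By (A.5), every team in $G$ with a larger $j$-th type has a zero coordinate. These teams have positive mass, which is impossible with atomless marginals. So $x_i=0$ implies $x=\mathbf 1-e_i$. By compactness, the sets

$$G_i=\{x\in G:0<x_i\le r\}$$

lie arbitrarily close to $\mathbf 1-e_i$ when $r$ is small. In particular, they are then disjoint.

For $x\in G_i$, let $R(x)$ be the minimum of $N_j(x)$ over workers $j\ne i$. Permuting workers does not change $R$. There are positive constants $L$ and $K$, valid for all small $r$, with two properties:

- On $G_i$, the function $R$ and each $N_j$ with $j\ne i$ equal $\log x_i$ plus an $L$-Lipschitz function.
- For $0<\xi\le\xi'\le r$, we have $F_i(\xi')\le(\xi'/\xi)^KF_i(\xi)$.

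Put $H=8nLKe^{20K}$. Fix $r$ so small that $Lr\le\frac12$ and each $G_i$ has diameter at most $1/L$. By (iii), we can also require $f_j/(1-F_j)\ge H$ on $[x_j,1)$ whenever $x\in G_i$ and $j\ne i$.

**Step 2: the induction.** Let $\delta_l=2^{-l}$ and $D_0=\bigcup_iG_i$. For $l\ge1$, let

$$D_l=\{x\in D_0:R(x)\le a+16\delta_l\},$$

where $a$ is chosen below. For $x,x'\in G_i$, write $\Delta=\log x_i'-\log x_i$. We prove two statements for all $l\ge0$.

$(P_l)$ If $x,x'\in D_l\cap G_i$, then $L\|x-x'\|\le\frac12|\Delta|+\delta_l$.

$(Q_l)$ Let $x\in D_{l+1}\cap G_i$ and $j\ne i$. If $x'\in G$ has positive coordinates and $N_j(x')\le N_j(x)$, then $x'\in D_l\cap G_k$ for some $k\ne j$.

For $N=R$ or $N=N_j$ with $j\ne i$, statement $(P_l)$ implies

$$|N(x')-N(x)-\Delta|\le\tfrac12|\Delta|+\delta_l\qquad(x,x'\in D_l\cap G_i).\tag{A.6}$$

The diameter bound gives $(P_0)$. In the setting of $(Q_0)$, the difference $N_j-R$ is bounded on $G_i$, so $\prod_{k\ne j}x_k'\le Ce^a$ with $C$ independent of $a$. Choose $a$ so that $Ce^a<r^m$. Then $(Q_0)$ holds.

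**Step 3: $(P_{l-1})$ and $(Q_{l-1})$ imply $(Q_l)$.** Take $x,x'$ as in $(Q_l)$. By $(Q_{l-1})$, we have $x'\in D_{l-1}\cap G_k$ for some $k\ne j$.

Suppose $j$ is a worker. Exchange it, within the team $x$, with the worker that attains $R(x)$. The new team lies in $D_{l-1}\cap G_i$, has the same $x_i$, and has $N_j$ equal to $R(x)$. By (A.6),

$$R(x')\le N_j(x')\le N_j(x)\le R(x)+\delta_{l-1}.$$

Suppose $j=n$. Then $i$ and $k$ are workers, and permuting $x'$ lets us take $k=i$ without changing $N_n(x')$ or $R(x')$. Inequality (A.6) for $N_n$ gives $\Delta\le2\delta_{l-1}$. The same inequality for $R$ then gives $R(x')\le R(x)+4\delta_{l-1}$.

In both cases, $R(x')\le a+16\delta_{l+1}+4\delta_{l-1}=a+16\delta_l$, as required.

**Step 4: $(P_l)$ and $(Q_l)$ imply $(P_{l+1})$.** Let $x,x'\in D_{l+1}\cap G_i$. If $|\Delta|\ge2$, the diameter bound suffices, so assume $|\Delta|<2$. In position $i$ we have $L|x_i-x_i'|\le Lr|\Delta|\le\frac12|\Delta|$.

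Take $j\ne i$ with $x_j\ne x_j'$, and label the teams so that $x_j<x_j'$. By (A.5) and (A.6),

$$0\le N_j(x)-N_j(x')\le\tfrac32|\Delta|+\delta_l\le4.$$

Let $E$ be the set of teams $w\in G$ with positive coordinates and $x_j<w_j<x_j'$. Its mass is $F_j(x_j')-F_j(x_j)>0$. By (A.5), $N_j(x')\le N_j(w)\le N_j(x)$ on $E$. By $(Q_l)$, the sets $E_k=E\cap G_k$ with $k\ne j$ cover $E$ and lie in $D_l$.

Fix a nonempty $E_k$. By (A.6), $\log w_k$ varies over it by at most

$$\Omega=3|\Delta|+4\delta_l\le10.$$

Let $\theta>0$ be the infimum of $w_k$ over $E_k$. Then

$$\pi(E_k)\le(e^{K\Omega}-1)F_k(\theta)\le K\Omega e^{10K}F_k(\theta).$$

Now take $w\in E_k$ and any $w'\in G$ with $0<w_k'<e^{-10}\theta$. Inequality (A.6) with $l=0$ gives $N_j(w')<N_j(w)-4\le N_j(x')$. By (A.5), $w_j'\ge x_j'$. Market clearing therefore requires

$$1-F_j(x_j')\ge F_k(e^{-10}\theta)\ge e^{-10K}F_k(\theta)>0.$$

Combine the last two displays, sum over $k$, and use the bound on the hazard rate:

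$$H(x_j'-x_j)\le\frac{F_j(x_j')-F_j(x_j)}{1-F_j(x_j')}\le nKe^{20K}\Omega.$$

Hence $L(x_j'-x_j)\le\Omega/8\le\frac12|\Delta|+\delta_{l+1}$. This proves $(P_{l+1})$.

**Step 5: conclusion.** For small $\varepsilon$, every $x\in G$ with $0<x_i<\varepsilon$ has $R(x)\le a$ and so belongs to every $D_l$. Any two such teams satisfy $L\|x-x'\|\le\frac12|\Delta|$. Thus $x_i$ determines the team. By compactness of $G$, the team depends continuously on $x_i\in[0,\varepsilon)$, and it equals $\mathbf 1-e_i$ at zero.

If $0<x_i<x_i'<\varepsilon$, then $N_j(x')-N_j(x)\ge\Delta/2>0$ for each $j\ne i$. By (A.5), $x_j'\le x_j$. Finally, $x_j$ cannot be constant on an interval of values of $x_i$, because $F_j$ has no atoms. So it is strictly decreasing. ∎
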